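# Exact Dynamics and Recovery Threshold of the Proximal Linearized Reweighted ℓ₁ Algorithm for Gaussian, Partial DCT and Hadamard Measurements at Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theory for the proximal linearized iteratively reweighted $\ell_1$ algorithm (PL-IRL1) guarantees a critical point, but does not say whether the signal is found. We determine the trajectory of the algorithm, started at zero, for $k$-sparse signals in $\mathbb R^n$ with random signs, when $k\to\infty$, $k/n\to0$ and there are $m\sim2\Delta k\log(n/k)$ measurements. For concave penalties with Lipschitz derivative, the iterates follow an explicit deterministic flow during $O(L)$ iterations, where $L\to\infty$ is the Lipschitz constant of the gradient of the data term. For least squares, the flow is the same for Gaussian matrices and for randomly subsampled discrete cosine and Hadamard matrices. It yields a sharp threshold $\Delta^*$ for recovery with small relative error on this time scale. For Gaussian amplitudes, $\Delta^*=1$ for the $\ell_1$ penalty, while $\Delta^*$ tends to about $0.214$ for the logarithmic penalty as its concavity grows. For Gaussian matrices and the best Huber data term, gross outliers multiply the threshold by Huber's minimax variance. For Gaussian matrices, we also identify the final limit of the algorithm under a stability condition.

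**Keywords:** iteratively reweighted algorithm; linearization; compressive sensing; phase transition; partial DCT matrix; impulsive noise

**MSC:** 65K10; 90C26; 94A12

## 1. Introduction

This paper concerns the nonconvex and nonsmooth sparse recovery problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+\frac1k\sum_{i=1}^n h(|x_i|),\qquad f(x):=\frac1m\sum_{l=1}^m\psi\big((b-Ax)_l\big),\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b=Ax^*+e$, and $x^*$ has $k$ nonzero entries. The factors $1/k$ and $1/m$ only fix the scale of the parameters. The penalty $h:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, $h(0)=0$, $h'(0)=1$, and $h'$ is $\rho$-Lipschitz. Examples are $h(t)=t$, $h(t)=\rho^{-1}\log(1+\rho t)$ and $h(t)=t/(1+\rho t/2)$. The loss is the Huber function

$$\psi(z)=\max_{|r|\le\mu}\Big(rz-\frac\lambda2r^2\Big),\qquad\lambda>0,\quad0<\mu\le\infty .$$

The choice $\mu=\infty$ gives least squares. For finite $\mu$, one obtains the impulsive noise models (14) and (15) of Yeo and Kang [1], after rescaling and minimizing out their auxiliary variable.

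Reweighted $\ell_1$ minimization [2] was introduced to reduce the number of measurements needed for recovery. Ochs et al. [3] placed it in a convex majorization–minimization framework. Linearized versions, which need only matrix–vector products and shrinkage, were analyzed in [1,4], and a related inertial method in [5]. These analyses use the Kurdyka–Łojasiewicz inequality [6] and conclude that the limit is a critical point. Statistical bounds for critical points are available under a side constraint [7], but they do not give sharp constants in the number of measurements.

Sharp results are known mainly for matrices with independent entries. For Gaussian matrices and small $k/n$, $\ell_1$ minimization needs about $2k\log(n/k)$ measurements [8]. When $k$, $m$ and $n$ are proportional, a two-step reweighted method strictly improves on the $\ell_1$ threshold [9], although that analysis does not locate the new threshold. Exact dynamics in the proportional regime are known for reweighted least squares with fresh samples [10] and for gradient flows [11]. The closest earlier result is due to Takeuchi [12], who found the threshold of Bayesian message passing for Gaussian matrices at sublinear sparsity. That algorithm uses the law of the signal and an Onsager correction.

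Large computations, including one experiment in [1], instead use rows of a fast transform such as the discrete cosine transform (DCT). For such matrices, $Ck\log n$ measurements suffice with a non-sharp constant [13]. Agreement with Gaussian phase transitions has long been observed [14], and universality has been proved for strongly convex regularized least squares in the proportional regime [15]. At $m\asymp k\log(n/k)$, the restricted isometry property can fail for Hadamard matrices [16]. To our knowledge, no sharp constant was known for a proximal method with subsampled DCT or Hadamard matrices at sublinear sparsity, even for $h(t)=t$.

We obtain this constant by computing the trajectory of PL-IRL1. Let $X$ have the limiting law of the nonzero amplitudes of $x^*$, and put

$$\eta_\theta(a)=\min\{y\ge0:\ y+\theta h'(y)\ge a\},\qquad
\Delta^*=\sup_{\theta>0}\frac{\mathbb E\,(X-\eta_\theta(X))^2}{\theta^2}.\tag{2}$$

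Consider least squares with Gaussian, partial DCT or partial Hadamard measurements, and a signal with arbitrary support and random signs. With $m\sim2\Delta k\log(n/k)$ and $\Delta>\Delta^*$, PL-IRL1 reaches any fixed relative accuracy in $O(n/m)$ iterations, provided $\lambda$ and the noise are small enough. If $\Delta<\Delta^*$, its error stays bounded away from zero during any $O(n/m)$ iterations, for every $\lambda$.

The proof compares the algorithm with a limit flow through lower and upper energy bounds, an idea familiar from the convergence of gradient flows [17]. The lower bound uses an inexact dual certificate, as in [13]. The upper bound is a sharp, single-direction form of the $\ell_1$ quotient property [18]. We prove it by stopping classical Riesz products [19] at a suitable level, which requires no independence between the columns.

Section 2 gives the assumptions and the algorithm. Section 3 defines the limit flow and proves convergence to it. Section 4 derives the thresholds, and Section 5 concludes.

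## 2. Background

### 2.1. Mathematical Preliminary

On $\mathbb R^n$ we use the normalized quantities

$$\langle x,y\rangle=\frac1k\sum_ix_iy_i,\qquad\|x\|^2=\langle x,x\rangle,\qquad|x|_1=\frac1k\sum_i|x_i|.$$

On $\mathbb R^m$ we use $\langle r,r'\rangle_m=\frac1m\sum_lr_lr'_l$ and its norm $\|\cdot\|_m$. The usual Euclidean and operator norms are written $\|\cdot\|_2$. The projection of $z$ onto $[-c,c]$ is $[z]_c$. The variable $Z$ is standard normal, and $\Gamma(c)=\mathbb P(|Z|<c)$. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$. The penalty $h$ and the parameters $\lambda,\mu$ do not depend on $n$.

The following two assumptions are in force throughout.

**Assumption 1.** We have $k\to\infty$, $\Lambda:=\log(n/k)\to\infty$, and $m/(2k\Lambda)\to\Delta\in(0,\infty)$. The support $S$ of $x^*$ and the amplitudes $(|x_i^*|)_{i\in S}$ are deterministic. The empirical law of the amplitudes converges, together with its second moment, to the law of a random variable $X>0$ in $L^2$. The signs are independent and uniform. The entries of $e$ are independent copies of a Gaussian mixture $W=\Sigma Z'$, where $Z'$ is standard normal, $\Sigma\ge0$ is independent of $Z'$, and $\sigma^2:=\mathbb E\Sigma^2<\infty$. The signs, the noise and the matrix are independent.

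Call a random vector $\varphi\in\mathbb R^n$ *admissible* if, for a constant $K\ge1$ independent of $n$,

$$\mathbb E\varphi\varphi^T=I,\qquad|\varphi_i|\le K,\qquad\operatorname{Var}\Big(\sum_ic_i\varphi_i^2\Big)\le K^2\|c\|_2^2\quad\text{for all }c\in\mathbb R^n.\tag{3}$$

**Assumption 2.** The rows $\varphi^1,\dots,\varphi^m$ of $\sqrt kA$ and the parameter $\mu$ follow one of three settings.

- **(G)** The rows are independent standard Gaussian vectors, and $0<\mu\le\infty$.
- **(B)** The rows are independent copies of an admissible vector, and $\mu=\infty$.
- **(O)** The rows are sampled uniformly without replacement from $\sqrt nU$, where $U$ is orthogonal and a uniform row of $\sqrt nU$ is admissible, and $\mu=\infty$.

Bernoulli vectors and uniform rows of Hadamard matrices are admissible because $\varphi_i^2=1$. For the orthogonal DCT-II matrix, with row index $\omega$ and column index $i$ in $\{0,\dots,n-1\}$, we have $\varphi_i^2-1=\cos(\pi\omega(2i+1)/n)$ for $\omega\ge1$, and $\varphi_i^2=1$ for $\omega=0$. Parseval's identity then gives (3) with $K=\sqrt2$.

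By duality, (3) implies that every square integrable random variable $g$ satisfies

$$\sum_i(\mathbb Eg\varphi_i)^2\le\mathbb Eg^2,\qquad\sum_i\big(\mathbb Eg(\varphi_i^2-1)\big)^2\le K^2\,\mathbb Eg^2.\tag{4}$$

We use two standard results.

*Bernstein's inequality.* A sum of independent centered variables, each bounded by $b_0$ and with total variance at most $V$, exceeds $z$ in modulus with probability at most $2\exp(-z^2/(2V+2b_0z/3))$.

*Gordon's theorem* ([20], in the form given in [21]). Let $G\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$ and $g'\in\mathbb R^n$ have independent standard normal entries. If $v$ and $r$ range over compact sets and $\Psi$ is continuous, then for every $c$,

$$\mathbb P\Big(\min_v\max_r\,r^TGv+\Psi(v,r)<c\Big)\le2\,\mathbb P\Big(\min_v\max_r\,\|v\|_2\,g^Tr+\|r\|_2\,g'^Tv+\Psi(v,r)\le c\Big).$$

**Lemma 1.** *Let $z_0\ge1$, and let $q\in\mathbb R^n$ be random with $\max_i\mathbb Eq_i^2\to0$. Suppose that $\mathbb P(|q_i|>z)\le2e^{-\Lambda z}$ for all $z\ge z_0$ and all $i$ outside a deterministic set of size $O(k)$. Then, simultaneously for all $x$,*

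$$|\langle q,x\rangle|\le z_0|x_{S^c}|_1+o_P(1)\|x\|.$$

**Proof.** Set $q'_i=0$ on $S$ and on the exceptional set, and $q'_i=[q_i]_{z_0}$ elsewhere. Integrating the tail bound gives $\mathbb E\|q-q'\|^2\le o(1)+4(n/k)e^{-\Lambda}\Lambda^{-2}\to0$. □

### 2.2. Proximal Linearized Iteratively Reweighted ℓ₁ Algorithm

For the normalized inner product, $\nabla f(x)=-\frac kmA^T\psi'(b-Ax)$. This gradient is Lipschitz with constant $L=k\|A\|_2^2/(m\lambda)$. We have $L=n/(m\lambda)$ in setting (O), and $L=(1+o_P(1))\,n/(m\lambda)$ in setting (G).

**Algorithm 1** (PL-IRL1 with optional inertia). Fix $\beta\in[0,1)$ and $0<\kappa<2(1-\beta)$. Set $\tau=\kappa/L$ and $x^{-1}=x^0=0$, and iterate

$$x^{j+1}=\operatorname{shrink}\big(x^j-\tau\nabla f(x^j)+\beta(x^j-x^{j-1}),\ \tau h'(|x^j|)\big),$$

where $\operatorname{shrink}(z,c)=\operatorname{sign}(z)(|z|-c)_+$ acts coordinatewise.

For $\beta=0$, this is Algorithm 3 of [1] with proximal parameter $1/\tau>L/2$. The inertial term and its step restriction are taken from [5].

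One iteration will correspond to a time step $\delta=\tau/(1-\beta)$. Put $d^j=x^j-x^{j-1}$, and let $p(t)$ be the piecewise linear path with $p(j\delta)=x^j+\frac\beta{1-\beta}d^j$. Define $J_y(x)=f(x)+\langle h'(|y|),|x|\rangle$. Concavity of $h$ gives

$$F(x)-F(y)\le J_y(x)-J_y(y).\tag{5}$$

**Lemma 2.** *Suppose that $F(0)\le C_0$. The sequence $H_j=F(x^j)+\frac\beta{2\tau}\|d^j\|^2$ is nonincreasing. Write $j=\lfloor t/\delta\rfloor$ and $\chi(t)=\|d^{j+1}\|^2/\tau$. For a constant $C=C(C_0,\beta,\kappa)$,*

$$\int_0^\infty\|\dot p\|^2dt\le C,\qquad\int_0^\infty\chi\,dt\le C\tau,\qquad\|p(t)-x^j\|+\|p(t)-x^{j+1}\|\le C\sqrt\tau.\tag{6}$$

*Moreover, for almost every $t$ and all $y,z$,*

$$J_y(x^{j+1})-J_y(z)\le\langle\dot p(t),z-x^{j+1}\rangle+\rho\|x^j-y\|\,\|x^{j+1}-z\|+\chi(t).\tag{7}$$

**Proof.** Optimality of the shrinkage step, convexity of $f$ and the descent lemma give

$$\tau\big(J_{x^j}(x^{j+1})-J_{x^j}(z)\big)\le\langle d^{j+1}-\beta d^j,z-x^{j+1}\rangle+\frac\kappa2\|d^{j+1}\|^2.\tag{8}$$

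Taking $z=x^j$ and using (5), we get $H_{j+1}\le H_j-(1-\beta-\kappa/2)\|d^{j+1}\|^2/\tau$. Since $F\ge0$, it follows that $\sum_j\|d^j\|^2\le C\tau$. Together with $\dot p=(d^{j+1}-\beta d^j)/\tau$, this proves (6). Inequality (7) follows from (8) and

$$\big|\langle h'(|x^j|)-h'(|y|),\,|x^{j+1}|-|z|\rangle\big|\le\rho\|x^j-y\|\,\|x^{j+1}-z\|.\qquad\square$$

## 3. Limit Dynamics

### 3.1. The Limit Flow

The data term and the $n-k$ coordinates outside the support will together act as a single function of the error $s=\|x-x^*\|$. With $Z$ independent of $W$, this function is

$$\Phi(s)=\max\Big\{\mathbb E\Big[r\,(sZ+W)-\frac\lambda2r^2\Big]:\ r\in L^2,\ |r|\le\mu,\ \mathbb Er^2\le\Delta\Big\}.$$

The maximizer is $r_s=[(sZ+W)/\gamma]_\mu$, where $\gamma=\gamma(s)$ is the smallest number in $[\lambda,\infty)$ for which $\mathbb Er_s^2\le\Delta$. It is the projection of $(sZ+W)/\lambda$ onto a closed convex subset of $L^2$. Hence the even convex function $\Phi$ has the $\lambda^{-1}$-Lipschitz derivative $\Phi'(s)=\mathbb EZr_s$. Gaussian integration by parts gives, for $s>0$,

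$$\Phi'(s)=\frac s{\Theta(s)},\qquad\frac1{\Theta(s)}:=\frac1\gamma\,\mathbb E\,\Gamma\Big(\frac{\gamma\mu}{\sqrt{s^2+\Sigma^2}}\Big).\tag{9}$$

The last expression is nonincreasing in $s$. It is also nonincreasing in $\gamma$, because $\Gamma$ is concave and $\Gamma(0)=0$. Since $\gamma(s)$ is nondecreasing, so is $\Theta$. With $\Theta(0):=\Theta(0^+)$, the function $\Theta$ is continuous and at least $\lambda$. For least squares,

$$\Theta(s)=\max\Big\{\lambda,\sqrt{(s^2+\sigma^2)/\Delta}\Big\}.\tag{10}$$

The *limit flow* assigns to each amplitude $a\ge0$ an estimate $y_t(a)$ by

$$\dot y_t(a)=\Big(\frac{a-y_t(a)}{\theta_t}-h'(y_t(a))\Big)_+,\quad y_0=0,\qquad\theta_t=\Theta(s_t),\quad s_t=\|X-y_t(X)\|_{L^2}.\tag{11}$$

Let $\mathcal E(\theta)=\|X-\eta_\theta(X)\|_{L^2}$, with $\eta_\theta$ as in (2). This function is nondecreasing, and $\mathcal E(\theta)\le\theta$.

**Proposition 1.** *The flow (11) has a unique global solution. It is continuous in $a$ and satisfies $0\le y_t(a)\le a$. Furthermore:*

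1. *The number $(a-y_t(a))/\theta_t-\dot y_t(a)$ lies in $[0,h'(y_t(a))]$. It equals $h'(y_t(a))$ whenever $y_t(a)>0$.*
2. *As $t\to\infty$, we have $\theta_t\downarrow\theta^*$, $y_t(a)\uparrow\eta_{\theta^*}(a)$ and $s_t\downarrow s^*:=\mathcal E(\theta^*)$, where*

$$\theta^*=\Theta(s^*)=\max\{\theta>0:\ \theta\le\Theta(\mathcal E(\theta))\}.\tag{12}$$

**Proof.** The map $v\mapsto v/\Theta(\|v\|_{L^2})$ is the gradient of $\Phi(\|v\|_{L^2})$ and is Lipschitz. Thus

$$\mathcal V(y)=\Big(\frac{X-y}{\Theta(\|X-y\|_{L^2})}-h'(|y|)\Big)_+$$

is a Lipschitz vector field on $L^2$. Its flow determines $\theta_t$, and the scalar equation then determines $y_t(a)$ continuously in $a$. The constant $a$ solves the scalar equation, so $0\le y_t(a)\le a$. Since $y_t$ is nondecreasing in $t$, both $s_t$ and $\theta_t$ are nonincreasing.

While the bracket in (11) is negative, $y_t(a)$ is constant, so the bracket is nondecreasing. It therefore cannot pass from a nonnegative value to a negative one. This proves part 1.

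Let $\theta^*=\lim\theta_t$. The constant $\eta_{\theta^*}(a)$ also solves the scalar equation, so it bounds $y_t(a)$ from above. The limiting velocity must vanish, which gives $\lim y_t(a)\ge\eta_{\theta^*}(a)$. Hence $y_t\uparrow\eta_{\theta^*}$ and $\theta^*=\Theta(\mathcal E(\theta^*))$.

Finally, let $\theta\le\Theta(\mathcal E(\theta))$, so that $\mathcal V(\eta_\theta(X))=0$. For $0<\varepsilon\le\lambda$, the map $y\mapsto y+\varepsilon\mathcal V(y)$ preserves order on $\{0\le y\le X\}$, because $\Theta\ge\lambda$ is nondecreasing and $h'$ is nonincreasing. The Euler approximations from zero thus stay below $\eta_\theta(X)$, and so does $y_t(X)$. Consequently $\theta_t\ge\Theta(\mathcal E(\theta))\ge\theta$ for all $t$. □

Define $Y_t\in\mathbb R^n$ by $(Y_t)_i=\operatorname{sign}(x_i^*)\,y_t(|x_i^*|)$, and define $\eta_\theta(x^*)$ in the same way. Both vanish outside $S$.

### 3.2. Convergence Analysis of PL-IRL1

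A *profile* is a vector $v$ with entries $v_i=\operatorname{sign}(x_i^*)\,w(|x_i^*|)$, where $w$ is a fixed continuous function and $0\le w(a)\le a$. For a profile, write

$$s=\|w(X)\|_{L^2}=\lim\|v\|,\qquad\theta=\Theta(s),\qquad Y=x^*-v.$$

We first show that three hypotheses imply convergence to the flow, and then verify them.

**Hypothesis 1** (lower certificate). For every profile and all $B,\varepsilon>0$, w.h.p.,

$$f(x)+|x_{S^c}|_1\ge\Phi(s)-\langle v,x-Y\rangle/\theta-\varepsilon\qquad\text{for all }\|x\|\le B.$$

**Hypothesis 2** (upper certificate). For every profile and every $\varepsilon>0$, w.h.p. there is a vector $u$ supported outside $S$ such that

$$\|u\|\le\varepsilon,\qquad f(Y+u)+|u|_1\le\Phi(s)+\varepsilon.$$

**Hypothesis 3** (small steps). $F(0)$ is bounded in probability, and $\tau\to0$ in probability.

Hypothesis 3 holds in all three settings. Indeed, $\mathbb EF(0)\le(\|x^*\|^2+\sigma^2)/(2\lambda)$, and $L\ge\|\varphi^1\|_2^2/(m\lambda)=(1+o_P(1))\,n/(m\lambda)\to\infty$.

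**Proposition 2** (tracking). *Under Hypotheses 1–3, $\max_{j\delta\le T}\|x^j-Y_{j\delta}\|\to0$ in probability for every $T<\infty$.*

**Proof.** Fix $C_0$ and $\varepsilon\in(0,1)$, and work on the event $\{F(0)\le C_0,\ \tau\le\varepsilon^2\}$. By (6), the relevant iterates lie in a ball whose radius $B$ is independent of $n$ and $\varepsilon$.

Since $|\dot y_t(a)|\le a/\lambda$ and $\theta_t$ is continuous, (11) shows that $Y_t$ and $\dot Y_t$ are bounded and equicontinuous on $[0,T]$, uniformly in $n$. Choose a finite set of times such that every $t\in[0,T]$ has a member $t'$ with $\|Y_t-Y_{t'}\|+\|\dot Y_t-\dot Y_{t'}\|\le\varepsilon$. Apply Hypotheses 1 and 2 to the finitely many profiles $v=x^*-Y_{t'}$, and put $z=Y_{t'}+u$.

The weights $h'(|Y_{t'}|)$ equal one outside $S$. By Proposition 1, $v/\theta_{t'}-\dot Y_{t'}$ is a subgradient of $x\mapsto\langle h'(|Y_{t'}|),|x_S|\rangle$ at $Y_{t'}$. Hence, w.h.p.,

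$$J_{Y_{t'}}(x)-J_{Y_{t'}}(z)\ge-\langle\dot Y_{t'},x-Y_{t'}\rangle-2\varepsilon\qquad(\|x\|\le B).$$

Combine this inequality at $x=x^{j+1}$ with (7). Then replace $x^j$ and $x^{j+1}$ by $p(t)$, replace $z$ and $Y_{t'}$ by $Y_t$, and replace $\dot Y_{t'}$ by $\dot Y_t$. Each replacement moves a vector by $O(\varepsilon)$. We obtain, for almost every $t\le T$,

$$\frac12\frac d{dt}\|p-Y_t\|^2\le\rho\|p-Y_t\|^2+C\varepsilon(1+\|\dot p\|)+\chi(t).$$

Since $p(0)=Y_0=0$, Gronwall's inequality and (6) give $\sup_{t\le T}\|p-Y_t\|^2\le C'\varepsilon$, with $C'$ independent of $n$ and $\varepsilon$. As $\varepsilon$ and $C_0$ are arbitrary, the claim follows. □

We next prepare the verification in setting (B). Fix a profile. A generic entry of $b-AY=Av+e$ is

$$\xi=k^{-1/2}\sum_iv_i\varphi_i+W,\qquad\mathbb E\xi^2=\|v\|^2+\sigma^2\to\varsigma^2:=s^2+\sigma^2.$$

If $\varsigma=0$, Hypotheses 1 and 2 are immediate from $f\ge0$ and the choice $u=0$. Assume therefore that $\varsigma>0$.

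Averaging over the signs gives $\mathbb E(\xi-W)^4\le3K^4\|v\|^4$. Thus the fourth moment conditional on the signs is at most $Q$, except with probability $O(1/Q)$. We condition on such signs. All estimates below are uniform over them, so it suffices to let $Q\to\infty$ at the end. This is the only use of the random signs.

The variables $\xi^2$ are now uniformly integrable. Put $N=\min\{k,\Lambda\}^{1/4}$ and $\zeta=[\xi]_N/\|[\xi]_N\|_{L^2}$. Then

$$\mathbb E\zeta^2=1,\qquad|\zeta|\le CN,\qquad\|\xi-\varsigma\zeta\|_{L^2}\to0.$$

We also write $\xi$ and $\zeta$ for the vectors of their $m$ samples. In probability, $\|\zeta\|_m\to1$ and $\|\xi-\varsigma\zeta\|_m\to0$.

For fixed $\varepsilon>0$, call $i$ *good* if $i\notin S$ and $\mathbb E\zeta^2\varphi_i^2\le1+\varepsilon$. By (4) with $g=\zeta^2$, all but $k+O(N^2)=O(k)$ indices are good. Finally, (10) and the definition of $\Phi$ give

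$$c:=\varsigma/\theta=\min\{\varsigma/\lambda,\sqrt\Delta\},\qquad\Phi(s)=c\varsigma-\frac\lambda2c^2=\frac\lambda2c^2+\sqrt\Delta\,(\varsigma-\lambda c).\tag{13}$$

**Proposition 3** (lower certificate). *Hypothesis 1 holds in setting (B).*

**Proof.** Put $r=c\zeta$ and $q=\frac kmA^Tr=\frac{\sqrt k}m\sum_lr_l\varphi^l$. By the definition of $\psi$,

$$f(x)\ge\langle r,\xi\rangle_m-\frac\lambda2\|r\|_m^2-\langle q,x-Y\rangle=\Phi(s)-\langle q,x-Y\rangle+o_P(1).\tag{14}$$

Since $\sqrt k\,\mathbb E\xi\varphi=v$, inequality (4) gives $\|\mathbb Eq-v/\theta\|\le\|c\zeta-\xi/\theta\|_{L^2}\to0$.

Every coordinate of $q-\mathbb Eq$ has variance at most $K^2\Delta k/m\to0$. A good coordinate has variance at most $(1+\varepsilon+o(1))/(2\Lambda)$, and its summands are $O(N\sqrt k/m)=o(1/\Lambda)$. For large $n$, Bernstein's inequality therefore bounds its tail by $2e^{-\Lambda z}$ for all $z\ge1+2\varepsilon$. Lemma 1 and (14) yield, uniformly for $\|x\|\le B$,

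$$f(x)+(1+2\varepsilon)|x_{S^c}|_1\ge\Phi(s)-\langle v,x-Y\rangle/\theta-o_P(1).$$

The left side is at most $(1+2\varepsilon)(f(x)+|x_{S^c}|_1)$, and the right side is bounded. Since $\varepsilon$ is arbitrary, Hypothesis 1 follows. □

The next construction is the main step. It reproduces the residual with the columns outside the support, at the optimal $\ell_1$ cost and with vanishing norm.

**Proposition 4** (upper certificate). *Hypothesis 2 holds in setting (B).*

**Proof.** Let $\Delta'=(1+\varepsilon)^3\Delta$. We construct $u^0$, supported on the good indices, such that in probability

$$\|u^0\|\to0,\qquad|u^0|_1\to\sqrt{\Delta'},\qquad\|Au^0-\zeta\|_m\to0.\tag{15}$$

This suffices. For $u=(\varsigma-\lambda c)u^0$, we then have $f(Y+u)+|u|_1\to\frac\lambda2c^2+\sqrt{\Delta'}(\varsigma-\lambda c)$, which tends to $\Phi(s)$ as $\varepsilon\to0$ by (13).

*Step 1: stopped products.* All sums over $i$ below run over the $n'\sim n$ good indices. Put

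$$\alpha=(\Delta'k)^{-1/2},\qquad M=\frac n{k\Lambda^2},\qquad\pi_i=\mathbb E\zeta\varphi_i,\qquad D_i^l=\zeta_l\varphi_i^l-\pi_i.$$

Reveal the rows and their noise one at a time, and define

$$R_i^0=1,\qquad R_i^l=R_i^{l-1}+\alpha\bar R_i^{l-1}D_i^l,\qquad\bar R_i^l=R_i^l\,\mathbf 1\{R_i^l\le M\}.$$

Since $|\alpha D_i^l|=O(N/\sqrt k)\to0$, for large $n$ each $R_i$ is a positive martingale of mean one, bounded by $2M$. In particular, $\mathbb E(R_i^l)^2\le2M$.

*Step 2: stopping loses little mass.* We have $\mathbb E(D_i^l)^2\le1+\varepsilon$. Taylor's formula gives

$$1\le\mathbb E(1+\alpha D_i^l)^{1+\varepsilon}\le\exp\big((1+o(1))\,\varepsilon(1+\varepsilon)^2\alpha^2/2\big).$$

Moreover, $m\alpha^2/2\sim\Lambda/(1+\varepsilon)^3$ and $\log M\sim\Lambda$. Uniformly in $i$ and $l\le m$, it follows that

$$\mathbb E(R_i^l-\bar R_i^l)\le M^{-\varepsilon}\,\mathbb E(R_i^l)^{1+\varepsilon}\le\exp\Big(-\varepsilon\Lambda\Big(1-\frac1{1+\varepsilon}-o(1)\Big)\Big)\to0.\tag{16}$$

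*Step 3: later rows have little effect.* Let $|c_i|\le K$ be coefficients determined by the first $l$ measurements. Martingale increments are orthogonal, $|\zeta|\le CN$, and $\mathbb E\varphi\varphi^T=I$. Hence

$$\mathbb E\Big(\frac1{\alpha n'}\sum_ic_i(R_i^m-R_i^l)\Big)^2\le\frac{CN^2}{n'^2}\sum_{l'=l}^{m-1}\sum_i\mathbb E(\bar R_i^{l'})^2\le\frac{CN^2mM}{n'}=O\Big(\frac{N^2}\Lambda\Big)\to0.\tag{17}$$

Let $P_l=\frac1{n'}\sum_iR_i^l$ and $\bar P_l=\frac1{n'}\sum_i\bar R_i^l$. Taking $l=0$ and $c_i=1$ in (17) shows that the martingale $P_l$ tends to one in $L^2$, uniformly in $l$. The same holds for $\bar P_l$, by (16) and

$$(\bar P_l-1)^2\le(P_l-1)^2+|P_l-1|+P_l-\bar P_l.$$

*Step 4: the certificate.* Set $u_i^0=\sqrt{\Delta'}\,kR_i^m/n'$. Then $|u^0|_1=\sqrt{\Delta'}P_m\to\sqrt{\Delta'}$ and $\mathbb E\|u^0\|^2=O(kM/n)\to0$. Also,

$$(Au^0)_l=\frac1{\alpha n'}\sum_iR_i^m\varphi_i^l.$$

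By (17) with $c_i=\varphi_i^l$, we may replace $R_i^m$ by $R_i^l$ with an $o(1)$ error in $L^2$. The resulting sum equals

$$\frac1{\alpha n'}\sum_i\big(R_i^{l-1}-\alpha\pi_i\bar R_i^{l-1}\big)\varphi_i^l+\frac{\zeta_l}{n'}\sum_i\bar R_i^{l-1}\big((\varphi_i^l)^2-1\big)+\zeta_l\bar P_{l-1}.$$

The variables $R_i^{l-1}$ are independent of measurement $l$, and $|\pi_i|\le1$. By (3), the first two terms have second moments $O(kM/n)$ and $O(N^2M/n)$. Both tend to zero. The third term differs from $\zeta_l$ by $o(1)$ in $L^2$. Thus $\mathbb E((Au^0)_l-\zeta_l)^2\to0$ uniformly in $l$, which proves (15). □

**Proposition 5** (distinct rows). *Hypotheses 1 and 2 hold in setting (O).*

**Proof.** Draw rows with replacement, each with its own noise, and keep first occurrences until $m$ distinct rows have appeared. The kept measurements have the law required in (O).

Let $m'=m+\lceil m\sqrt{m/n}\rceil\sim m$. The expected number of coinciding pairs among the first $m'$ draws is $O(m^2/n)=o(m'-m)$. Hence, w.h.p., all kept rows occur among these draws. Then $f$ is at most $m'/m$ times the data term of the first $m'$ draws, and Proposition 4 gives Hypothesis 2.

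For Hypothesis 1, take the vector $r$ of Proposition 3 for the first $m$ draws. Add the entry of each repeated draw to the entry at the first occurrence of that row, and set it to zero. The new vector $r^\circ$ is supported on kept measurements and produces the same $q$. Counting coinciding pairs gives $\|r^\circ-r\|_m^2=O_P(N^2m/n)\to0$. Thus (14) holds for the kept measurements, and the rest of that proof applies. □

**Proposition 6** (Gaussian matrices). *Hypotheses 1 and 2 hold in setting (G). In addition, for all $B,\varepsilon>0$, w.h.p.,*

$$f(x)+|x_{S^c}|_1\ge\Phi(\|x-x^*\|)-\varepsilon\qquad\text{for all }\|x-x^*\|\le B.\tag{18}$$

**Proof.** Let $\mathcal R=\{r:\|r\|_\infty\le\mu,\ \|r\|_m^2\le\Delta\}$. Conditionally on $e$, apply Gordon's theorem to

$$\min_{\|v\|\le B}\max_{r\in\mathcal R}\ \langle r,Av+e\rangle_m-\frac\lambda2\|r\|_m^2+(1+\varepsilon)|v_{S^c}|_1-\Phi(\|v\|).$$

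The term $\langle r,Av\rangle_m$ is replaced by a quantity that is at least $\|v\|\langle r,g\rangle_m-|\langle q,v\rangle|$, where $q=\sqrt{\Delta k/m}\,g'$. Lemma 1 applies to $q$ with $z_0=1+\varepsilon$. Also,

$$\max_{r\in\mathcal R}\ \langle r,sg+e\rangle_m-\frac\lambda2\|r\|_m^2\ge\Phi(s)-o_P(1).$$

For fixed $s$, this follows by inserting slightly contracted samples of $r_s$ and using the law of large numbers. It is uniform on $[0,B]$ by Lipschitz continuity in $s$. Thus the original minimum is at least $-\varepsilon$ w.h.p. Taking $v=x^*-x$ and removing the factor $1+\varepsilon$ as in Proposition 3 proves (18). Hypothesis 1 follows from the convexity of $\Phi(\|\cdot\|)$.

For Hypothesis 2, fix a profile and put $\xi=Av+e$, $\gamma=\gamma(s)$, $r=[\xi/\gamma]_\mu$ and $z=(\gamma-\lambda)r$. Then $\psi'(\xi-z)=r$. Since $\mathbb Er_s^2=\Delta$ whenever $\gamma>\lambda$, the law of large numbers gives

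$$\frac1m\sum_l\psi(\xi_l-z_l)+\sqrt\Delta\,\|z\|_m\to\Phi(s).\tag{19}$$

If $z=0$, take $u=0$. Otherwise, the components along $z/\|z\|_2$ of the columns of $\sqrt kA$ outside $S$ are independent standard normals. The mean $\bar Z$ of the $m$ largest is at least $(1-o_P(1))\sqrt{2\Lambda}$, because $\log(n/m)\sim\Lambda$. Let $u$ equal $\sqrt{k/m}\,\|z\|_m/\bar Z$ on these $m$ indices and zero elsewhere. Then

$$|u|_1\le(\sqrt\Delta+o_P(1))\|z\|_m,\qquad\|u\|=\|z\|_m/\bar Z\to0.$$

The components of the columns orthogonal to $z$ are independent of the selection. Hence $\|Au-z\|_m=O_P(1/\bar Z)$, and (19) gives Hypothesis 2. □

Propositions 1–6 prove the main result.

**Theorem 1.** *Under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy*

$$\max_{j\delta\le T}\|x^j-Y_{j\delta}\|\to0\quad\text{in probability, for every }T<\infty.$$

*In particular, $\|x^{\lfloor t/\delta\rfloor}-x^*\|\to s_t$ in probability, uniformly on bounded time intervals. As $t\to\infty$, $s_t$ decreases to $s^*=\mathcal E(\theta^*)$, where $\theta^*$ is given by (12).*

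**Remark 1.** The flow does not depend on $\beta$ or $\kappa$. The admissible parameters give exactly the time steps $\delta<2/L$, for every $\beta$. Thus fixed inertia under this step restriction improves neither the limit error nor the leading-order iteration count.

### 3.3. The Final Limit for Gaussian Matrices

Put $\mathcal T(s)=\mathcal E(\Theta(s))$, so that $\mathcal T(s^*)=s^*$. We have $\mathcal T(s)<s$ for all $s>s^*$. Indeed, $\mathcal T(s)\ge s$ implies $\Theta(s)\le\theta^*$ by (12), and hence $s\le s^*$.

**Theorem 2.** *In setting (G), suppose that $\rho\theta^*<1$ and that $\mathcal T(s)>s$ for all $s\in[0,s^*)$ sufficiently close to $s^*$. For every $\varepsilon>0$ there is $T$ such that, w.h.p.,*

$$\sup_{j\ge T/\delta}\|x^j-\eta_{\theta^*}(x^*)\|\le\varepsilon.$$

*In particular, every accumulation point of the iterates satisfies this bound.*

**Proof.** Write $\bar x=\eta_{\theta^*}(x^*)$. Choose a compact interval $I$, a neighborhood of $s^*$ in $[0,\infty)$, on which $1/\Theta-\rho\ge2c_0>0$ and $\mathcal T(s)-s$ has the sign of $s^*-s$.

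For $\theta<1/\rho$, the function $y\mapsto h(|y|)+(a-y)^2/(2\theta)$ is $(1/\theta-\rho)$-strongly convex, with minimizer $\eta_\theta(a)$. For $\theta\in\Theta(I)$, this minimizer is uniformly Lipschitz in $a$ and $\theta$. Let $\mathcal M(\theta)$ be the expected minimum at $a=X$, and put

$$\mathcal G(s)=\Phi(s)-\frac{s^2}{2\Theta(s)}+\mathcal M(\Theta(s)).$$

The function $1/\Theta$ is locally Lipschitz on $(0,\infty)$, and the derivative of $\mathcal M$ with respect to $1/\theta$ is $\mathcal E(\theta)^2/2$. Therefore $\mathcal G'=\frac12(\mathcal T^2-s^2)(1/\Theta)'$ almost everywhere on $I$. Since $(1/\Theta)'\le0$, the minimum of $\mathcal G$ on $I$ is

$$\mathcal G(s^*)=\Phi(s^*)+\mathbb Eh(\eta_{\theta^*}(X)).$$

Now apply (18), strong convexity on $S$, and $h(t)-t\ge-\rho t^2/2$ outside $S$. Uniformly over $x$ with $s=\|x-x^*\|\in I$, we obtain

$$F(x)\ge\mathcal G(s^*)+c_0\|x-\eta_{\Theta(s)}(x^*)\|^2-o_P(1).$$

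The norm on the right is at least $|s-\mathcal T(s)|-o(1)$, and $s^*$ is the only fixed point of the continuous map $\mathcal T$ in $I$. Consequently, there is $\varepsilon'>0$ such that, w.h.p.,

$$\|x-x^*\|\in I\ \text{ and }\ F(x)\le\mathcal G(s^*)+\varepsilon'\quad\Longrightarrow\quad\|x-\bar x\|\le\varepsilon.\tag{20}$$

It remains to enter this sublevel set. Fix a small $\varepsilon_1>0$. Hypothesis 2 and $h(t)\le t$ give, w.h.p., a point $z$ with $\|z-\bar x\|\le\varepsilon_1$ and $F(z)\le\mathcal G(s^*)+2\varepsilon_1$. By Theorem 1, for large $T_0$ the iterates during $[T_0,T_0+1]$ lie within $3\varepsilon_1$ of $z$ w.h.p. Use (5) and (7) with $y=z$, and integrate. By (6),

$$\int_{T_0}^{T_0+1}H_{\lfloor t/\delta\rfloor+1}\,dt\le F(z)+C\varepsilon_1+C\tau.$$

Here $C$ is independent of $T_0$, and it can be taken deterministic because $F(0)$ is bounded by a constant w.h.p. For small $\varepsilon_1$, some iterate in this interval thus has $H_j\le\mathcal G(s^*)+\varepsilon'$ and $\|x^j-\bar x\|\le\varepsilon$.

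All later objective values obey the same bound, and all steps have length $O(\sqrt\tau)$. We may assume that $\varepsilon$ is small relative to $I$. Induction using (20) then keeps every later iterate within $\varepsilon$ of $\bar x$. □

## 4. Recovery Thresholds and Discussion

By Theorem 1, $s^*$ is the smallest error that PL-IRL1 approaches in $O(L)$ iterations. Write $\mathcal D(\theta)=\mathcal E(\theta)^2/\theta^2$, so that $\Delta^*=\sup\mathcal D$.

### 4.1. Threshold for Least Squares

**Theorem 3.** *Let $\mu=\infty$, in any of the settings (G), (B) and (O).*

1. *If $\Delta>\Delta^*$, then $s^*\le\max\{\lambda,\ \sigma/\sqrt{\Delta-\Delta^*}\}$.*
2. *If $\Delta<\Delta^*$, there is $s_0>0$, independent of $\lambda$ and the noise, such that $s_t\ge s_0$ for all $t$.*
3. *In setting (G), let $\sigma=0$ and $\rho\lambda<1$. The conclusion of Theorem 2 holds for every $\Delta>\Delta^*$, with $\theta^*=\lambda$. It also holds for almost every $\Delta>\rho^2\,\mathbb EX^2$. For those $\Delta$ below $\Delta^*$, the failure in part 2 therefore persists in the final limit.*

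**Proof.** Let $\Delta>\Delta^*$. If $\theta^*>\lambda$, then (10) gives

$$\Delta(\theta^*)^2=(s^*)^2+\sigma^2\le\Delta^*(\theta^*)^2+\sigma^2.$$

Since $s^*\le\theta^*$, part 1 follows.

If $\Delta<\Delta^*$, choose $\theta_0$ with $\mathcal D(\theta_0)>\Delta$. Then $\Theta(\mathcal E(\theta_0))\ge\theta_0$, so $\theta^*\ge\theta_0$ by (12). Part 2 holds with $s_0=\mathcal E(\theta_0)$.

In part 3, if $\theta^*=\lambda$, then $\mathcal T(s)=s^*$ for $s\le s^*$, and Theorem 2 applies. This covers $\Delta>\Delta^*$. Suppose instead that $\theta^*>\lambda$ and $\Delta>\rho^2\mathbb EX^2$. Then $\theta^*=s^*/\sqrt\Delta<1/\rho$, $\mathcal D(\theta^*)=\Delta$, and $\mathcal D<\Delta$ to the right of $\theta^*$.

The function $\mathcal D$ is locally Lipschitz on $(0,1/\rho)$. For almost every level $\Delta$, it therefore has a nonzero derivative at every point of that level in this interval. For such $\Delta$, we get $\mathcal D>\Delta$ just to the left of $\theta^*$, which is the stability condition of Theorem 2. □

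The gain over the $\ell_1$ penalty can now be quantified. Put

$$\Delta_0=\sup_{\theta>0}\theta^{-2}\,\mathbb E\big[X^2\mathbf 1\{X\le\theta\}\big].$$

Truncated second moments of this kind also govern Bayesian message passing for Gaussian matrices [12].

**Proposition 7.** *We have $\Delta_0\le\Delta^*\le1$, and $\Delta^*=1$ for $h(t)=t$. If $h'<1$ on $(0,\infty)$, then $\Delta^*<1$ exactly when $X$ is not constant. If $h'(t)\to0$ as $t\to\infty$, then the threshold of the penalty $h(\varrho t)/\varrho$ tends to $\Delta_0$ as $\varrho\to\infty$.*

**Proof.** We have $\eta_\theta(a)=0$ for $a\le\theta$, and $a-\eta_\theta(a)=\theta h'(\eta_\theta(a))$ otherwise. Hence

$$\theta^{-2}\mathbb E\big[X^2\mathbf 1\{X\le\theta\}\big]\le\mathcal D(\theta)\le\mathbb E\min\{X/\theta,\ h'((X-\theta)_+)\}^2\le1.$$

For $h(t)=t$, the middle inequality is an equality, and $\mathcal D(\theta)\to1$ as $\theta\to0$.

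Suppose that $h'<1$ on $(0,\infty)$. The upper expectation is continuous in $\theta$ and has limits smaller than one at both endpoints. It equals one only if $X=\theta$ almost surely. Conversely, a constant $X$ has $\Delta_0=1$.

For the rescaled penalty, splitting at $X=(1+\varepsilon)\theta$ gives

$$\Delta^*\le(1+\varepsilon)^2\Delta_0+\mathbb E\,h'\big(\varrho\varepsilon X/(1+\varepsilon)\big)^2.$$

Let $\varrho\to\infty$ and then $\varepsilon\to0$. □

For Gaussian amplitudes,

$$\Delta_0=\max_{\theta>0}\frac{\Gamma(\theta)-\sqrt{2/\pi}\,\theta e^{-\theta^2/2}}{\theta^2}\approx0.214.$$

With a sufficiently concave logarithmic penalty, about $0.43\,k\log(n/k)$ random DCT rows therefore suffice asymptotically. The same iteration with the $\ell_1$ penalty needs $2k\log(n/k)$.

### 4.2. Threshold under Impulsive Noise

For $0<\nu<1$, Huber's minimax variance [22] is

$$V_\nu=\inf_{c>0}V_\nu(c),\qquad V_\nu(c)=\frac{(1-\nu)\mathbb E[Z]_c^2+\nu c^2}{(1-\nu)^2\,\Gamma(c)^2}.$$

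For example, $V_{0.1}\approx1.49$.

**Theorem 4.** *Consider setting (G), and let $0<\nu<1$.*

1. *If $\Delta>V_\nu\Delta^*$, there are $\mu$ and $C$ such that $s^*\le C\lambda$ for every $\lambda>0$ and every noise law in Assumption 1 with $\mathbb P(\Sigma\ne0)\le\nu$.*
2. *If $\Delta<V_\nu\Delta^*$, there is $s_0>0$ with the following property. Whenever $\Sigma$ equals a sufficiently large constant $\Sigma_1$ with probability $\nu$, and zero otherwise, we have $s^*\ge s_0$ for all $\lambda$ and $\mu$.*

**Proof.** For part 1, choose $c$ with $\Delta>V_\nu(c)\Delta^*$, and define $\mu$ by

$$(\mu/c)^2\big((1-\nu)\mathbb E[Z]_c^2+\nu c^2\big)=\Delta.$$

For $s\ge\lambda\mu/c$, the number $\gamma_0=sc/\mu$ is at least $\lambda$ and satisfies $\mathbb E[(sZ+W)/\gamma_0]_\mu^2\le\Delta$. Thus $\gamma(s)\le\gamma_0$. The monotonicity in (9) gives

$$\frac s{\Theta(s)}\ge\frac\mu c(1-\nu)\Gamma(c)=\sqrt{\Delta/V_\nu(c)}>\sqrt{\Delta^*}.$$

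On the other hand, $s^*/\Theta(s^*)=\mathcal E(\theta^*)/\theta^*\le\sqrt{\Delta^*}$. Hence $s^*<\lambda\mu/c$.

For part 2, choose $\theta_0$ with $\mathcal D(\theta_0)>\Delta/V_\nu$. Put $s_0=\mathcal E(\theta_0)$ and $\omega=(1+\Sigma_1^2/s_0^2)^{1/2}$. For any $\lambda$ and $\mu$, the variable $r_{s_0}$ is a positive multiple of $[Z+W/s_0]_c$ for some $c\in(0,\infty]$. Therefore

$$\frac{\Phi'(s_0)^2}\Delta\le\frac{(\mathbb EZr_{s_0})^2}{\mathbb Er_{s_0}^2}=\frac{\big((1-\nu)\Gamma(c)+\nu\Gamma(c/\omega)\big)^2}{(1-\nu)\mathbb E[Z]_c^2+\nu\,\mathbb E[\omega Z]_c^2}.$$

Fix $c_1$ with $\nu c_1^2>V_\nu$, and let $\omega\to\infty$. Uniformly for $c\le c_1$, we have $\Gamma(c/\omega)/\Gamma(c)\to0$ and $\mathbb E[\omega Z]_c^2/c^2\to1$, so the ratio is at most $(1+o(1))/V_\nu$. For $c>c_1$, it is at most $(1+o(1))/(\nu c_1^2)$.

For large $\Sigma_1$, we conclude that $\Phi'(s_0)^2\le\mathcal D(\theta_0)$ for all $\lambda$ and $\mu$. This says that $\Theta(\mathcal E(\theta_0))\ge\theta_0$, and (12) gives $s^*\ge s_0$. □

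## 5. Conclusions

At sublinear sparsity and with random signs, PL-IRL1 started at zero follows the flow (11) during $O(L)$ iterations. On this time scale, its least-squares recovery threshold is $2\Delta^*k\log(n/k)$ for Gaussian, partial DCT and partial Hadamard matrices alike. For Gaussian matrices with a fraction $\nu$ of gross outliers, the best Huber data term has threshold $2V_\nu\Delta^*k\log(n/k)$.

These results concern relative $\ell_2$ error, with $n\to\infty$ taken before any limit in time or in the parameters. Several error terms decay only as powers of $1/\log(n/k)$, so the constants need not be accurate at moderate sizes. The behavior after more than $O(L)$ iterations is determined only under the conditions of Theorem 2. It remains open for structured matrices and when $\rho\theta^*\ge1$. Huber data terms with structured matrices and the reweighted least-squares variant of [1] are also not covered.
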